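# Differential Stability at All Reynolds Numbers for Generic Control Constrained Navier-Stokes Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed optimal control of the two-dimensional time-dependent Navier-Stokes equations is studied, with a positive control cost and bounded box constraints that contain zero in their interior. No second order condition is assumed. For all tracking data (tracking weight and desired states) outside a Haar null set, the stationary points for all Reynolds numbers together form a one-dimensional $C^1$ manifold. Its degenerate points are isolated turning points, and none of them is a local minimizer. For such data, every local minimizer at every Reynolds number is strictly complementary, coercive on the inactive set, and differentiable with respect to the parameters. The globally optimal control is a piecewise $C^1$ function of the Reynolds number, with at most finitely many jumps in each compact range. The proof rests on a monotonicity property of the Morse index.

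## 1 Introduction

Optimal controls of a flow are usually needed for a whole range of Reynolds numbers. Sensitivity analysis provides them near one nominal value, under a second order hypothesis on the unknown solution. This leaves two questions.

- Can the hypothesis break down at a minimizer as the Reynolds number increases? An event which is exceptional at each single Reynolds number may be unavoidable along an interval.
- What does the globally optimal control look like over the whole range, and how far can a solution be continued from the viscous regime?

We answer these questions, for generic data, in the problem studied by Griesse, Hintermüller and Hinze [12]:

$$\text{minimize } J(y,u)=\frac{\alpha_Q}{2}\|y-y_Q\|_{L^2(Q)}^2+\frac{\alpha_T}{2}\|y(T)-y_T\|_{L^2(\Omega)}^2+\frac{\alpha_R}{2}\|\operatorname{curl}y\|_{L^2(Q)}^2+\frac{\gamma}{2}\|u\|_{L^2(Q)}^2 \tag{1}$$

subject to

$$y_t+(y\cdot\nabla)y-\nu\Delta y+\nabla\pi=u,\quad \operatorname{div}y=0\ \text{ in }Q,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0, \tag{2}$$

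$$a\le u\le b\quad\text{in }Q=\Omega\times(0,T). \tag{3}$$

Here $\Omega\subset\mathbb R^2$, $\gamma>0$, and $1/\nu$ is the Reynolds number. The bounds are bounded measurable functions with $a\le -c_0<0<c_0\le b$. We call this problem **(P)**.

It is shown in [12] that a solution at which the Hessian of the Lagrangian is coercive is directionally differentiable in the parameters. Our main result, Theorem 4.3, removes this hypothesis. We exclude one Haar null set of data $(\alpha_Q,\alpha_Qy_Q,\alpha_Ty_T)$, taken in slightly smoother spaces than in [12]. **This set does not depend on $\nu$.** For all remaining data and every $\nu>0$, every local minimizer is strictly complementary, is coercive on its inactive set, and lies on a $C^1$ branch. Degenerate stationary points do occur, but only as isolated turning points which are not minimizers. The solution for large viscosity continues along a $C^1$ curve of stationary points to arbitrarily small viscosity. Theorem 5.1 adds that the global minimizer is unique except at a locally finite set of viscosities, where it jumps between exactly two branches.

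We now place this in the literature. Lipschitz stability for Navier-Stokes control was obtained in [20, 25], and differentiability for semilinear parabolic problems in [18]. Later work treats bang-bang controls [8] and the regularity of value functions [2, 9, 16]. These results rely on second order, growth or smallness assumptions. Controlled bifurcation diagrams are computed in [19].

In finite dimensions, second order conditions hold generically for a single problem [23], and generic one-parameter families were classified by Kojima and Hirabayashi [15] and by Jongen, Jonker and Twilt [14]. Genericity results for the control of ordinary differential equations are given in [3, 26]. For the uncontrolled stationary Navier-Stokes equations, Foias and Temam [11] showed that for generic forces the solutions for all viscosities form a curve. The results of [11, 14] are the models for our theorem, and the continuation argument is that of [5]. We know of no comparable result for the control of a nonlinear PDE under pointwise control constraints.

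The obstacle is smoothness. With $\nu$ as an unknown, the optimality system has Fredholm index one, so the Sard-Smale theorem [22] requires a $C^2$ map. The usual argument against degenerate minimizers also uses third derivatives of the cost. Because of (3), however, the system is in general only Lipschitz. We use an order property instead. Scaling up the adjoint state enlarges the active set, and increasing $\alpha_Q$ increases the Hessian. Hence the Morse index is monotone along an open cone of directions. This confines the degenerate points to Lipschitz hypersurfaces, on which the area formula takes the place of Sard's theorem.

Section 2 fixes the setting. Section 3 treats the linearized optimality system and proves the monotonicity. The main result follows in Section 4, and Section 5 deals with global minimizers and the minimum value function. Section 6 shows that turning points cannot be removed by perturbing the data.

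## 2 Preliminaries

Let $\Omega\subset\mathbb R^2$ be a bounded domain with $C^2$ boundary, and let $H$ and $V$ be the usual solenoidal subspaces of $L^2(\Omega)^2$ and $H_0^1(\Omega)^2$. We denote by $\mathcal P$ the Leray projection, by $A$ the Stokes operator with $D(A)=H^2(\Omega)^2\cap V$, and by $\varphi_1,\varphi_2,\dots$ an orthonormal basis of its eigenfunctions. We set

$$B(y)=\mathcal P((y\cdot\nabla)y),\qquad B'(y)^*\lambda=\mathcal P\big((\nabla y)^\top\lambda-(y\cdot\nabla)\lambda\big).$$

Unmarked norms and scalar products are those of $L^2$. Recall that $\|\operatorname{curl}y\|=\|\nabla y\|$ on $V$. We use the spaces

$$H^{2,1}=L^2(0,T;D(A))\cap H^1(0,T;H),\qquad E=L^4(0,T;D(A))\cap W^{1,4}(0,T;H),$$

$$F=L^4(0,T;H),\qquad U_4=L^4(0,T;L^2(\Omega)^2),\qquad V_*=(H,D(A))_{3/4,4},$$

and $X=C([0,T];V\cap C(\overline\Omega)^2)$ with norm $\|\lambda\|_X=\|\lambda\|_\infty+\sup_t\|\nabla\lambda(t)\|$.

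**Lemma 2.1 (Properties of $E$)** *For $\nu>0$, the map $y\mapsto(y_t+\nu Ay,y(0))$ is an isomorphism from $E$ onto $F\times V_*$. The space $E$ embeds continuously into $C([0,T];V_*)$ and compactly into $X$.*

The first two assertions are maximal regularity and the trace theorem [7, 1]. The last follows from [21, Corollary 4], since $V_*\subset D(A^{2/3})\subset H^{4/3}(\Omega)^2$.

The following assumption is in force throughout.

**Assumption 2.2** *The quantities $\gamma>0$, $\alpha_T,\alpha_R\ge0$, $y_0\in V_*$ and $a,b\in L^\infty(Q)^2$ are fixed. There is $c_0>0$ with $a\le-c_0$ and $b\ge c_0$ componentwise.*

Dividing $J$ by $\gamma$, we take $\gamma=1$. If $\alpha_T>0$, let $Y=F\times V_*$ and $\Lambda=E$. If $\alpha_T=0$, let $Y=F\times\{0\}$ and $\Lambda=\{\lambda\in E:\lambda(T)=0\}$. In both cases

$$L_\nu\lambda=(-\lambda_t+\nu A\lambda,\ \lambda(T))$$

defines an isomorphism from $\Lambda$ onto $Y$. The *data* are

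$$d=(s,q)\in\mathcal D=(0,\infty)\times Y,\qquad s=\alpha_Q,\qquad q=(q_Q,q_T)=(\alpha_Qy_Q,\alpha_Ty_T).$$

Taking $y_Q$ solenoidal is no restriction, since its gradient part only adds a constant to $J$.

**Lemma 2.3 (State and Adjoint Equations)** *For $u\in L^2(Q)$, $\nu>0$ and $d\in\mathcal D$, the equations*

$$y_t+\nu Ay+B(y)=\mathcal Pu,\qquad y(0)=y_0,$$

$$-\lambda_t+\nu A\lambda+B'(y)^*\lambda=q_Q-sy-\alpha_RAy,\qquad\lambda(T)=q_T-\alpha_Ty(T)$$

*have unique solutions $y=S(u,\nu)$ and $\lambda=R(u,\nu,d)$ in $H^{2,1}$. Both maps are $C^\infty$, and $S$ is weakly sequentially continuous. Restricted to $u\in U_4$, they are $C^\infty$ with values in $E$ and $\Lambda$. They are bounded in these norms when $\|u\|_{U_4}$, $d$, $\nu$ and $1/\nu$ are bounded.*

**Proof:** Solvability and a priori bounds in $H^{2,1}$, and hence weak continuity, are classical [24, 12]. Agmon's inequality gives $\|B(y)\|^4\le c\|y\|^2\|Ay\|^2\|\nabla y\|^4$ at almost every time. Thus $B(y)\in F$, and $y\in E$ if $u\in U_4$.

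In both settings, the linearized and adjoint operators are compact perturbations of the forward and backward Stokes operators. They are injective by the energy estimate, so they are isomorphisms. Smoothness follows from the implicit function theorem. The bound for $\lambda$ follows from the energy estimate, the inequality $\|B'(y)^*\lambda\|_F\le c\|y\|_X\|\lambda\|_X$ and Ehrling's lemma. $\square$

Up to a constant depending only on $d$, the reduced cost is

$$j(u;\nu,d)=\frac s2\|y\|^2+\frac{\alpha_T}2\|y(T)\|^2+\frac{\alpha_R}2\|\nabla y\|^2-(q_Q,y)-(q_T,y(T))+\frac12\|u\|^2,\qquad y=S(u,\nu).$$

It is minimized over the set $U_{\rm ad}$ defined by (3). Local minimizers are understood in the sense of $L^2(Q)$. The function $j-\frac12\|u\|^2$ is weakly sequentially continuous in $(u,\nu)$, so global minimizers exist. Moreover,

$$j_u=u-\lambda,\qquad j_\nu=(\nabla y,\nabla\lambda). \tag{4}$$

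To make genericity precise, let $Y_n\subset Y$ be spanned by the modes $(\cos(k\pi t/T)\varphi_i,0)$ and, if $\alpha_T>0$, $(0,\varphi_i)$, where $0\le k\le n$ and $1\le i\le n$. Let $\Pi_n$ be the $L^2$-orthogonal projection onto $Y_n$. By M. Riesz's theorem for Hilbert space valued functions and by interpolation, the $\Pi_n$ are uniformly bounded on $Y$ and converge strongly to the identity. Put $\mathcal D_n=\mathbb R\times Y_n$.

**Definition 2.4 (Negligible Sets)** *A subset of $\mathcal D$ is negligible if it is covered by countably many Souslin sets, each of which, for some $n$, meets every translate of $\mathcal D_n$ in a Lebesgue null set.*

Souslin sets are continuous images of Borel subsets of Polish spaces, and they are universally measurable. Perturb any given datum by adding independent random variables with densities to $s$ and to the coefficients of all modes. Choose them small enough that the series converges and $s$ stays positive. By Fubini's theorem, the result almost surely avoids a given negligible set. In particular, negligible sets are Haar null [6] and have dense complement.

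## 3 Monotonicity for the Linearized Optimality System

Let $P$ be the pointwise projection onto $[a,b]$. By (4), a control is stationary if and only if $u=P\lambda$. We take as unknown

$$w=(\lambda,\nu,s)\in\mathcal W=\Lambda\times(0,\infty)^2,$$

and associate with it $u=P\lambda$ and $y=S(u,\nu)$. Define

$$\Psi(w)=L_\nu\lambda+C(w),\qquad C(w)=\big(B'(y)^*\lambda+sy+\alpha_RAy,\ \alpha_Ty(T)\big).$$

The first order optimality system is then

$$G(w):=(s,\Psi(w))=d. \tag{OS}$$

Its solution set for all viscosities is $\Gamma_d=G^{-1}(d)$. The space $\mathcal W$ carries the topology of $E\times\mathbb R^2$. We also use the weaker norm $|w|_*=\|\lambda\|_X+|\nu|+|s|$. By Lemma 2.3, each point of $\mathcal W$ has a neighborhood in which

$$\|C(w')-C(w)\|_Y\le c\,|w'-w|_*. \tag{5}$$

**Lemma 3.1 (Compactness)** *If $G(w_k)$ converges in $\mathcal D$ and $\nu_k$ converges in $(0,\infty)$, then a subsequence of $w_k$ converges in $\mathcal W$.*

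**Proof:** The controls are bounded in $L^\infty$, so $\lambda_k=R(u_k,\nu_k,G(w_k))$ is bounded in $E$. A subsequence converges in $X$. Then $u_k$ converges in $U_4$, and hence $\lambda_k$ converges in $E$. $\square$

The Hessian of $j(\cdot\,;\nu,G(w))$ at $u$ is $\Upsilon_w(v)=\|v\|^2+(K_wv,v)$, where $K_w=-R_u$ and

$$(K_wv,v)=s\|z\|^2+\alpha_T\|z(T)\|^2+\alpha_R\|\nabla z\|^2+2(B(z),\lambda),\qquad z=S_u(u,\nu)v. \tag{6}$$

We have $\|\nabla z\|^2\le\|z\|\|Az\|$, $\|z(T)\|^2\le2\|z\|\|z_t\|$ and $|(B(z),\lambda)|\le c\|\lambda\|_\infty\|z\|\|\nabla z\|$. Together with the smoothness of $S$, this gives, locally in $\mathcal W$,

$$|(K_wv,v)|\le c_1\|z\|\|v\|,\qquad\|K_{w'}-K_w\|\le c_1|w'-w|_*. \tag{7}$$

Since $v\mapsto z$ is compact in $L^2(Q)$, the self-adjoint operator $K_w$ is compact.

We regard vector fields as scalar functions on $Q\times\{1,2\}$, and set

$$I=I(w)=\{a<\lambda<b\},\qquad\bar I=\bar I(w)=\{a\le\lambda\le b\}.$$

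Thus $I$ is the inactive set and $\bar I\setminus I$ is the weakly active set. We write $L^2(I)$ for the fields vanishing outside $I$, and introduce two finite indices:

- $\operatorname{ind}(w)$ is the largest dimension of a subspace of $L^2(I)$ on which $\Upsilon_w$ is negative definite.
- $\overline{\operatorname{ind}}(w)$ is the largest dimension of a subspace of $L^2(\bar I)$ on which $\Upsilon_w\le0$.

Both are locally bounded, by (7). The condition $\overline{\operatorname{ind}}(w)=0$ is the strong second order sufficient condition.

The point $w$ is *strictly complementary* if $\bar I\setminus I$ is a null set. In that case we put $M_w=\mathrm{Id}+\chi_IK_w\chi_I$. Then $\operatorname{ind}(w)$ is the number of negative eigenvalues of $M_w$, and $\overline{\operatorname{ind}}(w)=\operatorname{ind}(w)+\dim\ker M_w$. A strictly complementary point is *regular* if $M_w$ is invertible, and *singular* otherwise.

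Recall that $\Psi$ is *strictly differentiable* at $w$ if $\Psi(w')-\Psi(w'')-D\Psi(w)(w'-w'')=o(\|w'-w''\|)$ as $w',w''\to w$. A map with an invertible strict derivative at a point is bi-Lipschitz between neighborhoods of that point and of its image. Its inverse is strictly differentiable at the image point [17].

**Lemma 3.2 (Linearization)** *Let $w$ be strictly complementary.*

*(a) $\Psi$ is strictly differentiable at $w$. With $g_w=R_\nu(u,\nu,G(w))$ and an isomorphism $\mathcal A_w:\Lambda\to Y$,*

$$\Psi_\lambda(w)\mu+\Psi_\nu(w)\hat\nu=\mathcal A_w\big(\mu+K_w\chi_I\mu-\hat\nu g_w\big). \tag{LOS}$$

*(b) $\Psi_\lambda(w)$ is Fredholm of index zero, and $\mu\mapsto\chi_I\mu$ maps its kernel bijectively onto $\ker M_w$.*

*(c) As $w'\to w$, the operators $\mathrm{Id}+\chi K_{w'}\chi$, with $\chi=\chi_{I(w')}$ or $\chi=\chi_{\bar I(w')}$, converge to $M_w$ in norm.*

**Proof:** We use a norm gap for $P$, as in [13]. The measure of $N_\delta=\{\min(|\lambda-a|,|\lambda-b|)\le\delta\}$ tends to zero with $\delta$. If $\lambda'$ and $\lambda''$ are uniformly within $\delta$ of $\lambda$, then

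$$|P\lambda'-P\lambda''-\chi_I(\lambda'-\lambda'')|\le\chi_{N_\delta}\|\lambda'-\lambda''\|_\infty.$$

Hence $P:X\to U_4$ is strictly differentiable at $\lambda$, and so is $\Psi$ at $w$. With $\mathcal A_w\mu=L_\nu\mu+(B'(y)^*\mu,0)$, we have the identity

$$\Psi(w)-q=\mathcal A_w\big(\lambda-R(P\lambda,\nu,(s,q))\big).$$

Differentiating it at a point where $q=\Psi(w)$ gives (LOS).

By (5), $\Psi_\lambda(w)-L_\nu$ is compact. The kernel of $\Psi_\lambda(w)$ consists of the $\mu\in\Lambda$ with $\mu=-K_w\chi_I\mu$, and $\mu\mapsto\chi_I\mu$ maps it injectively into $\ker M_w$. Conversely, let $v\in\ker M_w$. Then $\mu=-K_wv=R_uv$ lies in $H^{2,1}$. Thus $v=\chi_I\mu\in U_4$, and therefore $\mu\in\Lambda$. This proves (b).

In (c), the characteristic functions converge to $\chi_I$ in measure, hence strongly as multiplication operators. The claim follows from (7) and the compactness of $K_w$. $\square$

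The next lemma collects the local theory; compare [4, 12].

**Lemma 3.3 (Second Order Conditions)** *Let $w\in\Gamma_d$.*

*(a) If $u$ is a local minimizer, then $\operatorname{ind}(w)=0$.*

*(b) If $w$ is regular and $\operatorname{ind}(w)=0$, then $u$ is a strict local minimizer, and for some $\rho>0$,*

$$\Upsilon_w(v)\ge\rho\|v\|^2\qquad\text{for all }v\in L^2(I). \tag{8}$$

*(c) If $w$ is regular, then for all parameters near $(\nu,d)$ the system (OS) has exactly one solution near $w$. It is Lipschitz in the parameters and strictly differentiable at $(\nu,d)$. Both of its indices equal $\operatorname{ind}(w)$.*

**Proof:** (a) Bounded fields supported in $\{a+\delta<\lambda<b-\delta\}$ for some $\delta>0$ are two-sided admissible variations on which $j_u$ vanishes. They are dense in $L^2(I)$.

(b) The operator $M_w$ is positive definite, which gives (8). Suppose that admissible controls $u_k\ne u$ converge to $u$ with $j(u_k)\le j(u)$. Put $t_k=\|u_k-u\|$. We may assume $v_k=(u_k-u)/t_k\rightharpoonup v$. Taylor's formula gives

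$$(u-\lambda,v_k)+\tfrac12t_k\big(\Upsilon_w(v_k)+o(1)\big)\le0.$$

Since $(u-\lambda)v_k\ge0$ pointwise, we obtain $(u-\lambda)v=0$ and $1+(K_wv,v)\le0$. Thus $0\ne v\in L^2(I)$ and $\Upsilon_w(v)\le0$, contradicting (8).

(c) This follows from Lemma 3.2 and the inverse function theorem for $w\mapsto(\nu,G(w))$. $\square$

We come to the key property. It does not require strict complementarity.

**Theorem 3.4 (Monotonicity of the Index)** *For each $w_0=(\lambda_0,\nu_0,s_0)\in\mathcal W$ there are a neighborhood of $w_0$ and numbers $\sigma,\eta>0$ with the following property. Put $e=(\lambda_0,0,\sigma)$. If $w,w'$ lie in this neighborhood and*

$$|w'-w-re|_*\le\eta r\quad\text{for some }r>0,$$

*then $\overline{\operatorname{ind}}(w')\le\operatorname{ind}(w)$.*

**Proof:** Take a product neighborhood in which (7) holds and $\|\lambda-\lambda_0\|_X<c_0/2$. Let $\eta=c_0/4$. Wherever $\lambda\ge b$, we have $\lambda_0\ge c_0/2$, so

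$$\lambda'\ge\lambda+r\lambda_0-\eta r>b.$$

Likewise, $\lambda\le a$ implies $\lambda'<a$. Hence $\bar I(w')\subset I(w)$.

Choose $\sigma$ with $c_1^{-2}(\sigma-\eta)>c_1(\|\lambda_0\|_X+\eta)$. Let $\|v\|=1$ and $\Upsilon_{w'}(v)\le0$. By (7), the linearized state $z'=S_u(u',\nu')v$ satisfies $\|z'\|\ge1/c_1$. Therefore

$$0\ge\Upsilon_{w'}(v)=\Upsilon_{(\lambda',\nu',s)}(v)+(s'-s)\|z'\|^2\ge\Upsilon_w(v)-c_1(\|\lambda_0\|_X+\eta)r+c_1^{-2}(\sigma-\eta)r>\Upsilon_w(v).$$

So every subspace of $L^2(\bar I(w'))$ on which $\Upsilon_{w'}\le0$ is a subspace of $L^2(I(w))$ on which $\Upsilon_w$ is negative definite. $\square$

To use this, we need a Lyapunov-Schmidt reduction which hardly distorts the norm $|\cdot|_*$. Given $w_0$, put $L=L_{\nu_0}$, $\Lambda_n=L^{-1}Y_n$ and $\mathcal W_n=\Lambda_n\times\mathbb R^2$. Define

$$\Theta(w)=(\xi,\theta),\qquad\xi=(L^{-1}\Pi_nL\lambda,\nu,s)\in\mathcal W_n,\qquad\theta=(\mathrm{Id}-\Pi_n)\Psi(w)\in\ker\Pi_n.$$

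The symbol $\delta$ in front of a quantity denotes the difference of its values at two points $w'$ and $w$.

**Lemma 3.5 (Charts)** *Let $w_0\in\mathcal W$ and $\varepsilon>0$. For every sufficiently large $n$, the map $\Theta$ is bi-Lipschitz from an open neighborhood $\mathcal U$ of $w_0$ onto a bounded open subset of $\mathcal W_n\times\ker\Pi_n$, and in $\mathcal U$*

$$|\delta w-\delta\xi|_*\le\varepsilon\big(|\delta\xi|_*+\|\delta\theta\|_Y\big). \tag{9}$$

*At strictly complementary points of $\mathcal U$, the strict derivative of $\Theta$ is invertible.*

**Proof:** We first show that $\varepsilon_n=\|L^{-1}(\mathrm{Id}-\Pi_n)\|_{Y\to X}$ tends to zero. If $q_n$ is bounded in the reflexive space $Y$, then every weak cluster point of $(\mathrm{Id}-\Pi_n)q_n$ is annihilated by all $\Pi_m$. So this sequence tends weakly to zero. The claim follows because $L^{-1}:Y\to X$ is compact.

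Now use the linear coordinates $\xi$ and $\zeta=(\mathrm{Id}-\Pi_n)L\lambda$. Then $|\delta w-\delta\xi|_*\le\varepsilon_n\|\delta\zeta\|_Y$, and

$$\theta=\zeta+Z(\xi,\zeta),\qquad Z=(\mathrm{Id}-\Pi_n)\big(C(w)+(\nu-\nu_0)(A\lambda,0)\big).$$

By (5), with $c_2$ independent of $n$,

$$\|\delta Z\|_Y\le c_2\big(|\delta\xi|_*+\varepsilon_n\|\delta\zeta\|_Y+|\nu-\nu_0|\,\|\delta\lambda\|_E\big).$$

Fix $n$ with $c_2\varepsilon_n\le1/4$. All norms on $\Lambda_n$ are equivalent, so $\|\delta\lambda\|_E\le c(n)(|\delta\xi|_*+\|\delta\zeta\|_Y)$. After shrinking the neighborhood, we obtain

$$\|\delta Z\|_Y\le2c_2|\delta\xi|_*+\tfrac12\|\delta\zeta\|_Y.$$

By the contraction principle, $\Theta$ is open and bi-Lipschitz, with $\|\delta\zeta\|_Y\le4c_2|\delta\xi|_*+2\|\delta\theta\|_Y$. This gives (9) for large $n$. At a strictly complementary point, $D\Theta$ is block triangular with diagonal blocks $\mathrm{Id}$ and $\mathrm{Id}+Z_\zeta$, where $\|Z_\zeta\|\le1/2$. $\square$

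We always take $\mathcal U$ so small that $G$ is Lipschitz on it. In a chart,

$$G(\Theta^{-1}(\xi,\theta))=G_n(\xi,\theta)+(0,\theta), \tag{10}$$

where $G_n$ is Lipschitz with values in $\mathcal D_n$. Fixing $\theta$ therefore means restricting the data to a translate of $\mathcal D_n$. We write $N=\dim\mathcal D_n$, so that $\dim\mathcal W_n=N+1$.

## 4 Global Structure of the Nonlinear Optimality System

Since $\mathcal W$ is separable, every covering by charts has a countable subcovering. It thus suffices to discard a negligible set of data for each chart.

**Proposition 4.1 (Strict Complementarity)** *For $d$ outside a negligible set, all points of $\Gamma_d$ are strictly complementary.*

**Proof:** Fix $m\in\mathbb N$. The set $\mathcal B=\{w:|\bar I\setminus I|\ge1/m\}$ is closed, because this measure is upper semicontinuous under uniform convergence of $\lambda$. Given $w_0$, we find a chart for which the Souslin set $G(\mathcal B\cap\mathcal U)$ is negligible.

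Stokes eigenfunctions are real analytic in $\Omega$. Neither of their components vanishes identically, since otherwise incompressibility and the boundary condition would force the other component to vanish too. Take two eigenfunctions $\varphi_i$ with different eigenvalues $\kappa_i$. Let $\Lambda'$ be the plane spanned by the two fields

$$L^{-1}(\varphi_i,0)=\frac{1-e^{-\nu_0\kappa_i(T-t)}}{\nu_0\kappa_i}\,\varphi_i .$$

The two time factors are linearly independent. Hence both components of a nonzero $\psi\in\Lambda'$ are nontrivial analytic functions on $Q$, and they vanish only on null sets. By compactness of the unit circle of $\Lambda'$, there is $\beta>0$ with

$$\big|\{|\psi|\le\beta\|\psi\|_X\}\big|<\frac1{2m}\qquad\text{for all }\psi\in\Lambda'\setminus\{0\}. \tag{11}$$

Apply Lemma 3.5 with $\varepsilon=\beta/2$ and with $n$ so large that $\Lambda'\subset\Lambda_n$. Fix a complement of $\Lambda'$ in $\mathcal W_n$. It has dimension $N-1$.

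Fix $\theta$. Since $L^1$ is separable, the points of $\mathcal B\cap\mathcal U$ with this coordinate split into countably many classes, in each of which the functions $\chi_{\{\lambda=b\}}-\chi_{\{\lambda=a\}}$ differ by less than $1/(2m)$ in $L^1$. For two points of one class, $\delta\lambda=0$ on a set of measure at least $1/(2m)$.

Write $\delta\xi=\psi+\omega$, with $\psi\in\Lambda'$ and $\omega$ in the complement. By (11), there is a point where $\delta\lambda=0$ and $|\psi|\ge\beta\|\psi\|_X$. Evaluating there and using (9), we get

$$\beta\|\psi\|_X\le|\omega|_*+\tfrac\beta2\big(\|\psi\|_X+|\omega|_*\big).$$

Thus $\|\psi\|_X\le c|\omega|_*$, and each class is a Lipschitz graph over a subset of $\mathbb R^{N-1}$. Its image under $G_n(\cdot,\theta)$ is a null set in $\mathcal D_n$. $\square$

The next proposition replaces the Sard-Smale theorem.

**Proposition 4.2 (Transversality)** *For $d$ outside a negligible set, the singular points of $\Gamma_d$ have no accumulation point in $\mathcal W$, and each singular point $w\in\Gamma_d$ has the following properties.*

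*(a) $DG(w)$ is surjective and has a one-dimensional kernel.*

*(b) Let $w(\tau)$ be a $C^1$ curve in $\Gamma_d$ with $w(0)=w$ and $\dot w(0)\ne0$. For small $\tau$ of one sign, $\overline{\operatorname{ind}}(w(\tau))\le\operatorname{ind}(w)$. For small $\tau$ of the other sign, $\operatorname{ind}(w(\tau))>\operatorname{ind}(w)$.*

**Proof:** *Step 1: the cone in a chart.* Given $w_0$, take $e$ and $\eta$ from Theorem 3.4, and choose $\varepsilon$ with $\varepsilon(|e|_*+\eta/2)\le\eta/2$. Take $n$ so large that Lemma 3.5 applies and $\tilde e=(L^{-1}\Pi_nL\lambda_0,0,\sigma)$ satisfies $|\tilde e-e|_*\le\eta/4$. Shrink $\mathcal U$ so that Theorem 3.4 applies and the indices are bounded on $\mathcal U$.

Write $\xi=\omega+r\tilde e$, with $r\in\mathbb R$ and $\omega$ in the $N$-dimensional space $\Lambda_n\times\mathbb R\times\{0\}$. Put $\ell=4/\eta$. If two points satisfy $\delta r>\ell(|\delta\omega|_*+\|\delta\theta\|_Y)$, then (9) gives

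$$|\delta w-\delta r\,e|_*\le\varepsilon\Big(|e|_*+\frac\eta2\Big)\delta r+\frac\eta4\delta r+\frac\eta4\delta r\le\eta\,\delta r.$$

Consequently,

$$r'-r>\ell\big(|\omega'-\omega|_*+\|\theta'-\theta\|_Y\big)\quad\Longrightarrow\quad\overline{\operatorname{ind}}(w')\le\operatorname{ind}(w). \tag{12}$$

*Step 2: separating graphs.* For each of the finitely many values $k$ of $\operatorname{ind}$ on $\mathcal U$, define

$$f_k(\omega,\theta)=\inf\big\{r'+\ell(|\omega-\omega'|_*+\|\theta-\theta'\|_Y):\ w'\in\mathcal U,\ \operatorname{ind}(w')\le k\big\}.$$

This function is finite and Lipschitz. For $w\in\mathcal U$, (12) and the definition of $f_k$ give

$$r>f_k(\omega,\theta)\ \Longrightarrow\ \overline{\operatorname{ind}}(w)\le k,\qquad\quad r<f_k(\omega,\theta)\ \Longrightarrow\ \operatorname{ind}(w)>k. \tag{13}$$

A singular point with $\operatorname{ind}(w)=k$ has $\overline{\operatorname{ind}}(w)>k$. It therefore lies on the graph $r=f_k(\omega,\theta)$.

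*Step 3: the area formula.* For fixed $\theta$, the map

$$G^k(\omega)=G_n\big(\omega+f_k(\omega,\theta)\tilde e,\ \theta\big)$$

is Lipschitz from a bounded open subset of $\mathbb R^N$ to $\mathcal D_n\cong\mathbb R^N$. By Rademacher's theorem and the area formula [10], almost every point of $\mathcal D_n$ has finitely many preimages, at each of which $f_k(\cdot,\theta)$ and $G^k$ are differentiable and $DG^k$ is invertible.

Now let $\theta$ vary. The pairs $(\omega,\theta)$ at which these derivative conditions fail form a Borel set. The values with infinite fiber under a continuous map on a Polish space form a Souslin set. So the exceptional data form a Souslin set, which is negligible. We discard it for every $k$ and every chart of a countable covering. Then $\Gamma_d$ has finitely many singular points in each of these charts.

*Step 4: conclusion.* Let $w\in\Gamma_d\cap\mathcal U$ be singular with $\operatorname{ind}(w)=k$. By Lemmas 3.2 and 3.5, $G_n$ is differentiable at $\Theta(w)$. By the chain rule, $D_\xi G_n$ maps the tangent hyperplane of the graph of $f_k(\cdot,\theta)$ bijectively onto $\mathcal D_n$. Thus $D_\xi G_n$ is surjective, and its kernel is a line transversal to that hyperplane. With (10), this proves (a).

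Along a curve as in (b), $\theta$ is constant and $\dot\xi(0)$ spans this kernel. Hence $r(\tau)-f_k(\omega(\tau),\theta)$ vanishes at $\tau=0$ with nonzero derivative. Now (b) follows from (13). $\square$

We can now prove our main result.

**Theorem 4.3** *Let Assumption 2.2 hold. There is a negligible set $\mathcal N\subset\mathcal D$ such that the following holds for every $d\in\mathcal D\setminus\mathcal N$.*

*(a) $\Gamma_d$ is a closed one-dimensional $C^1$ submanifold of $\mathcal W$, and all its points are strictly complementary.*

*(b) Over each compact interval in $(0,\infty)$ of viscosities, $\Gamma_d$ has finitely many singular points. Each is a turning point: $\nu$ has a strict local extremum along $\Gamma_d$, and the index changes by one. The associated control is not a local minimizer. For each $\nu$, (OS) has finitely many solutions.*

*(c) For every $\nu>0$, every local minimizer of* **(P)** *satisfies the coercivity condition (8). It extends to a locally unique Lipschitz solution map of (OS), which is Fréchet differentiable at $(\nu,d)$. For fixed $d$, this is a $C^1$ branch $\nu\mapsto(y,u,\lambda)\in E\times L^2(Q)\times E$ of strict local minimizers. The derivative of the control with respect to $\nu$ is the unique solution of*

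$$\text{minimize }\ \tfrac12\Upsilon_w(v)-(g_w,v)\quad\text{over }v\in L^2(I). \tag{DQP}$$

*(d) For large $\nu$, (OS) has exactly one solution. The component of $\Gamma_d$ containing these solutions is a curve with $\nu\to\infty$ at one end and $\nu\to0$ at the other.*

**Proof:** Let $\mathcal N$ be the union of the sets in Propositions 4.1 and 4.2.

(a) At every $w\in\Gamma_d$, the map $G$ is strictly differentiable, and $DG(w)$ is surjective with a one-dimensional kernel. At regular points this follows from Lemma 3.2(b). Choose a bounded linear functional $l$ which does not vanish on the kernel. Then $(G,l)$ is locally invertible, and $w(\tau)=(G,l)^{-1}(d,l(w)+\tau)$ parametrizes $\Gamma_d$ near $w$.

For small $\tau$, the strict derivative of $(G,l)$ at $w(\tau)$ is close to that at $w$, and hence invertible. So $w(\cdot)$ is strictly differentiable at every small $\tau$. It is therefore $C^1$, with $\dot w\neq0$.

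(b) The number of singular points is finite by Proposition 4.2 and Lemma 3.1. Let $w=w(0)$ be singular, and write $\dot w(\tau)=(\mu(\tau),\dot\nu(\tau),0)$. Since $\ker DG(w)$ is a line containing $\ker\Psi_\lambda(w)\ne\{0\}$, we have $\dot\nu(0)=0$, and $\chi_I\mu(0)$ spans $\ker M_w$.

By Lemma 3.2(c), $M_{w(\tau)}$ is norm continuous in $\tau$. It thus has a simple eigenvalue $m(\tau)$ with $m(0)=0$ and a continuous unit eigenvector $h(\tau)$, while the rest of its spectrum stays away from zero. By Proposition 4.2(b), $m(\tau)$ is positive on one side of $\tau=0$ and negative on the other.

Put $\chi_\tau=\chi_{I(w(\tau))}$ and $v(\tau)=\chi_\tau\mu(\tau)$. From (LOS) we obtain $M_{w(\tau)}v(\tau)=\dot\nu(\tau)\chi_\tau g_{w(\tau)}$, and hence

$$m(\tau)\,\big(v(\tau),h(\tau)\big)=\dot\nu(\tau)\,\big(\chi_\tau g_{w(\tau)},h(\tau)\big). \tag{14}$$

Both scalar products are continuous in $\tau$, and the first is nonzero at $\tau=0$. For the second, surjectivity of $DG(w)$ provides $(\tilde\mu,\hat\nu)$ with $\tilde\mu+K_w\chi_I\tilde\mu-\hat\nu g_w=\mu(0)$. Testing with $v(0)$ gives $-\hat\nu(g_w,v(0))=\|v(0)\|^2>0$. So the second scalar product is also nonzero at $\tau=0$. By (14), $\dot\nu$ has opposite strict signs on the two sides, and $w$ is a turning point.

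In particular, every point of $\Gamma_d$ is isolated among those with the same viscosity. By Lemma 3.1, there are finitely many for each $\nu$.

Suppose that the control $u$ at a turning point, with viscosity $\nu_0$, is a local minimizer. On $U_{\rm ad}$, convergence in $L^2(Q)$ implies convergence in $U_4$, and hence convergence of the adjoint states in $E$. So there is $\rho>0$ such that, in the set $U_{\rm ad}\cap\{\|\cdot-u\|\le2\rho\}$:

- $u$ is a minimizer and the only stationary control for $\nu=\nu_0$;
- there is no stationary control for $\nu$ close to $\nu_0$ on one side of it.

Then $u$ is the only minimizer for $\nu_0$ over $U_{\rm ad}\cap\{\|\cdot-u\|\le\rho\}$. Let $u_\nu$ minimize $j(\cdot\,;\nu,d)$ over this smaller set. As $\nu\to\nu_0$, every weak cluster point of $u_\nu$ is a minimizer for $\nu_0$, so $u_\nu\rightharpoonup u$. The inequality $j(u_\nu;\nu,d)\le j(u;\nu,d)$ gives $\limsup\|u_\nu\|\le\|u\|$, so the convergence is strong. Thus $u_\nu$ is a local minimizer of **(P)**, and hence stationary, for all $\nu$ near $\nu_0$. This is a contradiction.

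(c) By (a) and (b), a local minimizer is regular. The assertions follow from Lemma 3.3, part (a) and the strict differentiability of $P$. The equation $M_wv=\chi_Ig_w$ obtained from (LOS) is the optimality condition of (DQP).

(d) Let $\nu\ge1$ and $u\in U_{\rm ad}$, with state $y$, adjoint state $\lambda=R(u,\nu,d)$ and $z=S_u(u,\nu)v$. Energy estimates give, with $c$ independent of $\nu$ and $u$,

$$\nu\|\nabla y\|^2+\nu\|\nabla\lambda\|^2\le c,\qquad\sup_t\|z(t)\|^2+\nu\|\nabla z\|^2\le\frac c\nu\|v\|^2.$$

Here we used that the Gronwall factor $\exp(c\nu^{-1}\|\nabla y\|^2)$ is bounded. By Ladyzhenskaya's inequality,

$$|(B(z),\lambda)|\le c\sup_t\|z(t)\|\,\|\nabla z\|\,\|\nabla\lambda\|\le c\nu^{-2}\|v\|^2.$$

Formula (6) for the Hessian holds at every control. So $j$ is strictly convex on $U_{\rm ad}$ for all $\nu\ge\nu_1$, with $\nu_1$ large, and $\Gamma_d\cap\{\nu\ge\nu_1\}$ is a single arc.

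The component containing this arc is a noncompact connected one-dimensional manifold, hence homeomorphic to $\mathbb R$. It is closed in $\mathcal W$. Its second end lies in $\{\nu<\nu_1\}$ and leaves every compact set. By Lemma 3.1, $\nu\to0$ along that end. $\square$

**Remark 4.4 (Relation to the Local Theory)** Condition (8) concerns only variations on the inactive set, so it is weaker than Assumption 3.4 of [12]. It still yields differentiability in all parameters considered there. Indeed, Lemma 3.2 also holds with $(\Lambda,Y)$ replaced by $(E,F\times V_*)$, the quantities $\alpha_T$, $\alpha_R$ and $y_0$ enter $\Psi$ smoothly, and $\gamma$ was removed by scaling. So at each minimizer in Theorem 4.3(c), the local solution map is Fréchet differentiable with respect to

$$(\nu,\alpha_Q,\alpha_T,\alpha_R,\gamma,y_Q,y_T,y_0)\in\mathbb R^5\times F\times V_*\times V_*.$$

**Remark 4.5 (Absence of Kinks)** In generic finite dimensional families, strict complementarity can fail at isolated parameter values, and branches of minimizers have corners there [14]. Theorem 4.3 shows that this does not happen under the constraints (3).

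## 5 Global Minimizers and the Minimum Value Function

For fixed data, let $\Phi(\nu)$ be the global minimum value of **(P)**. The derivative formulas below are those of [12, Section 5]. What is new is that they hold at every viscosity, one-sidedly at the jumps.

**Theorem 5.1** *Let Assumption 2.2 hold. For $d$ outside a negligible set, there is a set $\mathcal J\subset(0,\infty)$, finite in each compact subinterval, with the following properties.*

*(a) For $\nu\notin\mathcal J$, the global minimizer is unique and is a $C^1$ function of $\nu$. There $\Phi$ is $C^2$, and*

$$\Phi'(\nu)=(\nabla y,\nabla\lambda),\qquad\Phi''(\nu)=(\nabla\partial_\nu y,\nabla\lambda)+(\nabla y,\nabla\partial_\nu\lambda).$$

*(b) For $\nu\in\mathcal J$, there are exactly two global minimizers. They are the limits of the global minimizer from the left and from the right. Both branches continue through $\nu$ as $C^1$ branches of strict local minimizers, and $\Phi'(\nu-)>\Phi'(\nu+)$.*

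*In particular, $\Phi$ has one-sided second order Taylor expansions at every $\nu>0$.*

**Proof:** Write $p=(\nu,d)$. Consider two or three distinct regular points $w_i$ belonging to the same $p$. Let $u_i(\cdot)$ be their local solution maps from Lemma 3.3(c), and put $\Phi_i(p)=j(u_i(p);p)$. The variational inequalities at two parameters $p$ and $p'$ give

$$0\le\big(j_u(u_i(p);p),\,u_i(p')-u_i(p)\big)\le c\|p'-p\|^2.$$

Hence $\Phi_i$ is $C^1$, and its derivative is the partial derivative of $j$ with respect to $p$. In particular, its derivative with respect to $(s,q_Q)$ is $(\frac12\|y_i\|^2,-y_i)$.

The states $y_i$ are distinct, since the state determines the adjoint state. A line meets the paraboloid $\{(\frac12\|y\|^2,-y)\}$ at most twice, so these two or three derivatives are affinely independent. Therefore the functionals $\partial_d(\Phi_1-\Phi_i)$, $i\ge2$, are linearly independent on $\mathcal D_n$ for some $n$. They remain so near $p$.

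Restrict $d$ to a translate of $\mathcal D_n$, so that $p$ ranges over $N+1$ dimensions. The set $\{\Phi_1=\Phi_2=\Phi_3\}$ is then a $C^1$ manifold of dimension $N-1$, and its projection to the data is a null set. The set $\{\Phi_1=\Phi_2\}$ is a $C^1$ manifold of dimension $N$. Its projection to the data is critical exactly where $\partial_\nu\Phi_1=\partial_\nu\Phi_2$, and the critical values form a null set by the area formula.

The exceptional data are projections of locally closed sets, hence Souslin sets. Countably many such neighborhoods cover all pairs and triples. So we may enlarge $\mathcal N$ by a negligible set and assume the following for every $\nu$: no three regular points have equal cost, and two regular points of equal cost have different values of $\partial_\nu\Phi_i$.

Now fix $\nu_0$. By Theorem 4.3, its global minimizers are regular, so there are one or two of them. Limits of global minimizers are global minimizers. By Lemma 3.1, all global minimizers for $\nu$ near $\nu_0$ therefore lie on the corresponding branches. Up to a constant, either $\Phi=\Phi_1$ near $\nu_0$, or $\Phi=\min(\Phi_1,\Phi_2)$ with a transversal crossing at $\nu_0$. Together with (4) and Theorem 4.3(c), this proves all assertions. $\square$

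**Corollary 5.2 (An Open and Dense Set of Data)** *Let $0<\nu_-<\nu_+<\infty$. For all data in an open and dense subset of $\mathcal D$, every global minimizer for every $\nu\in[\nu_-,\nu_+]$ satisfies the strong second order sufficient condition. The global minimizer is unique except at finitely many of these viscosities, and it is Lipschitz in $\nu$ between them.*

**Proof:** The data $d$ admitted in Theorem 5.1 are dense. We show that the assertions hold near each of them. Cover $[\nu_-,\nu_+]$ by finitely many intervals on which the one or two branches from the preceding proof are defined. By Lemma 3.1, all global minimizers for nearby data lie on the perturbed branches. By Lemma 3.3(c), these are Lipschitz and satisfy $\overline{\operatorname{ind}}=0$. The inequality $\partial_\nu\Phi_1\ne\partial_\nu\Phi_2$ persists, so each interval contains at most one crossing. $\square$

## 6 Occurrence of Turning Points

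Theorem 4.3(c) excludes degeneracy at local minimizers. We now show that it cannot be excluded at all stationary points.

**Proposition 6.1** *Fix $\Omega$, $T$, $\gamma$, $\alpha_T$, $\alpha_R$, $y_0$ and $\nu_0>0$. If $c_0$ in Assumption 2.2 is large enough, there is a nonempty open set $\mathcal O\subset\mathcal D$ such that $\Gamma_d$ has a turning point with $\nu\ge\nu_0$ for every $d\in\mathcal O\setminus\mathcal N$.*

**Proof:** On $\{y\in H^{2,1}:y(0)=y_0\}$, put $\mathcal E(y)=y_t+\nu_0Ay+B(y)$ and

$$\mathcal F(y)=\tfrac12\|y\|^2+\tfrac{\alpha_T}2\|y(T)\|^2+\tfrac{\alpha_R}2\|\nabla y\|^2+\tfrac12\|\mathcal E(y)\|^2.$$

Suppose that $\mathcal F$ is convex. For $\phi\in D(A)$, the quotient $\rho^{-4}\mathcal F(y+\rho t\phi)$ tends to $\frac{T^5}{10}\|B(\phi)\|^2$ as $\rho\to\infty$. So the zero set of $B$ is convex, and hence a closed linear subspace of $D(A)$.

This subspace contains $\nabla^\perp\psi$ for every $\psi\in C_0^\infty(\Omega)$ which is radial about some point. By mollification and Riemann sums, it contains $\nabla^\perp\psi$ for all $\psi\in C_0^\infty(\Omega)$. Taking the curl gives $\nabla^\perp\psi\cdot\nabla\Delta\psi=0$, which is false if $\psi=x_1^3+x_2$ on an open set.

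Thus $\mathcal F''(y)(z,z)<0$ for some $y$ and some $z$ with $z(0)=0$. By continuity of $S$, we may assume that $\lambda:=\mathcal E(y)$ is a solenoidal field in $C_0^\infty(Q)^2$. Let $c_0>\|\lambda\|_\infty$. At $w_s=(\lambda,\nu_0,s)$ the constraints are then inactive, and by (6),

$$\Upsilon_{w_1}(\mathcal E'(y)z)=\mathcal F''(y)(z,z)<0.$$

So $\operatorname{ind}(w_1)\ge1$. Take $s$ slightly larger than $1$. If $v\ne0$ and $\Upsilon_{w_s}(v)\le0$, then the linearized state of $v$ is nonzero, so $\Upsilon_{w_1}(v)<0$. Together with continuity in $s$, this gives

$$\overline{\operatorname{ind}}(w_s)\le\operatorname{ind}(w_1)\le\operatorname{ind}(w_s).$$

Hence $w_s$ is regular and has positive index.

By Lemma 3.3, for all $d$ in a neighborhood $\mathcal O$ of $G(w_s)$ there is a stationary control at $\nu_0$ which is not a minimizer. A global minimizer is a second stationary control. Let $d\in\mathcal O\setminus\mathcal N$. If $\Gamma_d$ had no turning point with $\nu\ge\nu_0$, the number of solutions would be constant on $[\nu_0,\infty)$ by Lemmas 3.1 and 3.3(c). This contradicts Theorem 4.3(d). $\square$

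**Remark 6.2 (Limitations)** We have not proved that the jump set $\mathcal J$ is nonempty for an open set of data. Theorem 3.4 uses both the sign condition on the bounds and the freedom to perturb $\alpha_Q$, so we make no claim for a prescribed value of that weight. The stationary problem of [12, Section 6], in which the control need not determine the state, is not covered.
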